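# Learning on Hypergraphs with Exponentially Many Irrelevant Hyperedges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsely smooth models were designed to ignore irrelevant hyperedges and noisy nodes, much as the lasso ignores irrelevant features. We ask how many irrelevant hyperedges a convex smoothness measure can actually ignore. Consider random hyperedges of size $r$ on two equal classes, where a fraction $\alpha$ of the nodes is labeled and a fraction $\varepsilon$ of each relevant hyperedge is noise. For large $r$, we determine the best tolerable ratio of irrelevant to relevant hyperedges over all convex measures. If $\varepsilon<\alpha$, it is $\exp\{rD(\varepsilon/2\|\alpha/2)+o(r)\}$, where $D$ is the binary relative entropy. If $\alpha<\varepsilon<2\alpha/(1+\alpha)$, it tends to $1-\varepsilon$. For larger $\varepsilon$, no convex measure recovers the labels. The optimal exponent is attained by a new *gated* measure, which is minimized by a linear program and also applies to regression with perturbed labels. We solve the same problem for cardinality-based submodular measures and their powers, and find that they are all exponentially worse when $0<\varepsilon<\alpha$.

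## 1 Introduction

Hypergraphs record group relations, such as products bought together or samples that share a categorical attribute. Labels on their nodes are commonly predicted by a function that fits the observed labels and varies little within hyperedges. The method is determined by how this variation is measured.

The standard choices are quadratic measures [2], total variation [3], and measures built from submodular cut penalties [4], [5]. Truncated linear penalties have been used to allow for outliers within a group [6], [7]; see also [8]. Submodularity is a natural boundary for cut problems: apart from a trivial case, every other cardinality-based penalty makes the minimum $s$-$t$ cut NP-hard [9]. Convex learning has no such boundary, and diffusions for general norms have been studied in [10].

Many observed groups have nothing to do with the label, and useful groups contain some members that do not belong. Nguyen and Mamitsuka [1] called these *irrelevant hyperedges* and *noisy nodes*, and proposed three lasso-like models to deal with them. Their analysis keeps the number of hyperedges fixed. A central property of the lasso, however, is that it tolerates exponentially many irrelevant features [11]. This suggests our question: **how many irrelevant hyperedges can a smoothness measure tolerate, and which measure tolerates the most?**

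The closest recovery results that we know concern particular programs: graph total variation with partial labels [12], a semidefinite program for hypergraph block models [13], and a linear program for planted bisection [14]. Continuum limits such as [15] concern geometric hypergraphs. We know of no earlier result that optimizes over smoothness measures in this problem. Our contributions are:

1. We give a convex measure that tolerates exponentially many irrelevant hyperedges together with a constant fraction of noisy nodes (Theorem 1).
2. For two equal classes, we prove that no convex measure has a better exponent. We also determine the two phases in which exponential tolerance is impossible (Theorem 2).
3. We compute the best tolerance of cardinality-based submodular measures and their powers (Theorem 3). For large noisy hyperedges, none of the three models of [1] tolerates even one irrelevant hyperedge per relevant one.

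Section 2 defines the measures. Section 3 introduces the gated model and states the results, and Section 4 proves them. Section 5 evaluates the thresholds in an example, and Section 6 concludes.

## 2 Smoothness Measures on Hypergraphs

Let $V$ be a set of $n$ nodes. A hyperedge $e$ is a list of $r\ge2$ nodes, with repetition allowed. We call its positions *slots*, and sums over slots count multiplicity. For $f\in\mathbb R^V$, let $f_e\in\mathbb R^r$ list the values of $f$ on $e$.

**Definition 1.** A *smoothness measure* is a convex, permutation-invariant function $\phi:\mathbb R^r\to[0,\infty)$ that vanishes on constant vectors but not on all of $[0,1]^r$. We put $sh(f)=\sum_e\phi(f_e)$.

This covers the convex members of the framework of [1] that sum over hyperedges and treat nodes alike. Let $\mathrm{top}_k(x)$ and $\mathrm{bot}_k(x)$ be the means of the $k$ largest and the $k$ smallest entries of $x$. Table 1 lists the main examples.

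**Table 1.** Existing smoothness measures, up to scaling.

| Model | $\phi(x)$ |
|---|---|
| dense [2] | $\min_\mu\sum_j(x_j-\mu)^2$ |
| hyperedge selection [1], [3] | $R(x)=\max x-\min x$ |
| joint selection [1] | $M(x)=\min_\mu\frac1r\sum_j\lvert x_j-\mu\rvert$ |
| node selection [1, Def. 2] | $M(x)^2$ |
| truncated linear [6], $k\le r/2$ | $T_k(x)=k(\mathrm{top}_k(x)-\mathrm{bot}_k(x))$ |

**Definition 2.** Let $g\not\equiv0$ be concave on $\{0,\dots,r\}$, with $g(0)=0$ and $g(s)=g(r-s)$. Its Lovász extension is $\hat g(x)=\int_{\mathbb R}g(\#\{j:x_j>t\})\,dt$. A *cut measure* is a power $\hat g^{\,d}$ with $d\ge1$.

These are the Laplacian energies of cardinality-based submodular hypergraphs [4]. Every such $g$ is a nonnegative combination of the functions $g_k(s)=\min(s,r-s,k)$, $1\le k\le r/2$, and $\hat g_k=T_k$. Since $R=T_1$ and $rM=T_{\lfloor r/2\rfloor}$, all three models of [1] use cut measures.

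## 3 Gated Models

### 3.1 Supervised Learning

Labels $Y_i$ are observed on a set $L\subset V$. The learning problem of [1] is
$$\min_f\ \tfrac12\sum_{i\in L}(f_i-Y_i)^2+\lambda\, sh(f).\tag{1}$$
Small $\lambda$ is recommended there for support recovery. The limit $\lambda\downarrow0$ is
$$\min_f\ sh(f)\quad\text{subject to } f=Y\text{ on }L.\tag{2}$$
Our positive results concern (2). Our negative results hold both for (2) and for (1) with every $\lambda>0$.

### 3.2 The Gated Measure

**Definition 3.** For integers $1\le k_-,k_+\le r$ and $\eta\in(0,1)$, the *gated measure* is
$$\phi=\max\{\,Q,\ (1-\eta)R+\eta M\,\},\qquad Q=\mathrm{top}_{k_+}-\mathrm{bot}_{k_-}.\tag{3}$$

The idea is as follows. An irrelevant hyperedge contains many labeled nodes at both ends of the label range. There $Q$ is the larger branch, and the labeled nodes keep it from decreasing, so the hyperedge exerts no pull on unlabeled nodes. A relevant hyperedge has few nodes at one of the two ends. There the second branch is larger, and it acts as joint selection.

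### 3.3 Properties

**Computation.** We have $\mathrm{top}_k(x)=\min_t\{t+\frac1k\sum_j(x_j-t)_+\}$ [16]. Hence (3) needs $O(r)$ variables and linear constraints per hyperedge. Problem (2) is a linear program and (1) is a quadratic program.

**Related formulations.** The ingredients $Q$, $R$ and $M$ are known Lovász extensions. Their nonnegative combinations are again Lovász extensions. The maximum in (3) leaves that class while remaining convex.

### 3.4 Tolerance

#### 3.4.1 General assumptions

Fix $\alpha,\varepsilon\in(0,1)$. We assume that all class and hyperedge counts below are integers.

**(1) Labels.** There are $K\ge2$ classes $V_c$ of sizes $\pi_cn$, with fixed $\pi_c>0$. The true label $y$ equals $z_c$ on $V_c$, where $z_1<\dots<z_K$. A fraction $\alpha$ of each class lies in $L$.

**(2) Relevant hyperedges.** There are $m$ of these, and $\pi_cm$ of them have *home class* $c$. Each slot is uniform on $V$ with probability $\varepsilon$ (a noisy node), and otherwise uniform on $V_c$.

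**(3) Irrelevant hyperedges.** There are $\lfloor\rho m\rfloor$ of these, with every slot uniform on $V$.

All slots are independent, and the learner is not told which hyperedges are relevant. "With high probability" means with probability tending to one as $n\to\infty$. We write $D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

#### 3.4.2 Tolerance of the gated measure

Put $\Delta=z_K-z_1$ and $\gamma=\min(z_2-z_1,\ z_K-z_{K-1})$.

**Theorem 1.** *Suppose that $2\varepsilon(1-\pi_c)<\alpha$ for every $c$, which implies $\varepsilon<\alpha$. Fix*
$$\varepsilon<\tau<\alpha,\qquad 0<\eta\le\frac{(\tau-\varepsilon)\gamma}{4\tau\Delta},\qquad \beta<\min_{c\in\{1,K\}}D(\tau\pi_c\|\alpha\pi_c).$$
*Use (3) with $k_-=\lceil\tau\pi_1r\rceil$ and $k_+=\lceil\tau\pi_Kr\rceil$. There are constants $r_0,C$ with the following property. Let $r,m,\rho$ vary with $n$ subject to*
$$r\ge r_0,\qquad mr\ge Cn\log n,\qquad \rho\le e^{\beta r}.$$
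*Then, with high probability, for all $0\le\delta\le\eta\Delta/8$ and all $Y$ with $\max_{i\in L}|Y_i-y_i|\le\delta$, every solution $\hat f$ of (2) satisfies $\|\hat f-y\|_\infty\le\delta$.*

The error bound does not depend on $\rho$, and $\delta=0$ gives exact recovery. If $r$ is proportional to $n$, as in the growth model of [1], then $O(\log n)$ relevant hyperedges suffice among $e^{\Omega(n)}$ irrelevant ones.

#### 3.4.3 Tolerance of all convex measures

The *binary model* has two equal classes with labels $0$ and $1$, and $Y=y$ on $L$. In this model $r$ and $\rho$ are fixed while $n\to\infty$ and $m/(n\log n)\to\infty$. Put $p=\varepsilon/2$.

**Definition 4.** A measure $\phi$ *recovers at ratio $\rho$* if $y$ is the unique solution of (2) with high probability. Its *tolerance* $\mathrm{tol}(\phi)$ is the supremum of such $\rho$, or zero if there is none.

**Theorem 2.** *In the binary model, let $\rho_r^*$ be the supremum of $\mathrm{tol}(\phi)$ over all smoothness measures on $\mathbb R^r$. As $r\to\infty$:*

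1. *If $\varepsilon<\alpha$, then $\frac1r\log\rho^*_r\to D(p\|\alpha/2)$. Gated measures attain this exponent.*
2. *If $\alpha<\varepsilon<2\alpha/(1+\alpha)$, then $\rho_r^*\to1-\varepsilon$.*
3. *If $\varepsilon>2\alpha/(1+\alpha)$ and $r$ is large, then no measure recovers at any $\rho\ge0$.*

Failure above these thresholds affects more than a few nodes. The proof shows that, for each measure, the mean absolute error stays bounded away from zero as $n\to\infty$.

#### 3.4.4 Tolerance of cut measures

Let $S_q\sim\mathrm{Bin}(r,q)$ and $\psi_k(q)=\mathbb E\,g_k(S_q)$. Define
$$a_k=\tfrac12\psi_k(\alpha p)+\tfrac12\psi_k(\alpha(1-p))-\psi_k(p),\qquad b_k=\psi_k(\tfrac12)-\psi_k(\tfrac\alpha2).$$
Also put $\sigma=(2-\alpha)p$ and $\chi=\min\{\alpha(1-p),\,1-\alpha(1-p)\}$.

**Theorem 3.** *In the binary model, $\mathrm{tol}(T_k)=(a_k)_+/b_k$ for every $r$ and $k$. The best tolerance of a cut measure is $\rho^{\rm cut}_r=\max_k\mathrm{tol}(T_k)$. As $r\to\infty$:*

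1. *If $\varepsilon<\alpha/(2-\alpha)$, then $\frac1r\log\rho_r^{\rm cut}\to D(\sigma\|\alpha/2)$.*
2. *If $\alpha/(2-\alpha)<\varepsilon<\alpha$, then $\rho_r^{\rm cut}\to(\chi-\sigma)/(2\chi-\alpha)<1/2$.*
3. *If $\varepsilon>\alpha$ and $r$ is large, then no cut measure recovers at any $\rho\ge0$.*

*Moreover, $\mathrm{tol}(R)=0$ for large $r$, and*
$$\mathrm{tol}(M^2)\le\mathrm{tol}(M)\to\min\Big\{\frac{(\alpha-\varepsilon)_+}{1-\alpha},\ 1-\varepsilon\Big\}.$$

At $\varepsilon=\alpha/(2-\alpha)$ the proof gives $\rho_r^{\rm cut}\le e^{o(r)}$. Since $\sigma>p$, the ratio $\rho_r^*/\rho_r^{\rm cut}$ is therefore exponentially large for every $0<\varepsilon<\alpha$.

The formula for $\mathrm{tol}(T_k)$ also holds at $\varepsilon=0$, where it gives $\mathrm{tol}(R)\sim\frac12(1-\alpha/2)^{-r}$. Total variation thus has exponential tolerance without noisy nodes and none with them. This agrees qualitatively with the simulations in [1].

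## 4 Proofs for Tolerance

The *pattern* of a hyperedge records whether it is relevant, its home class if so, the class of each slot, and which slots are labeled. Given all patterns, the slots are independent, and each is uniform among the nodes with the prescribed class and labeling status. A slot of a relevant hyperedge is a *home* slot if its node lies in the home class, and is *foreign* otherwise.

### 4.1 The Gated Measure

Let $f=Y$ on $L$. Let $\bar f_i$ be the projection of $f_i$ onto $[y_i-\delta,y_i+\delta]$, and put $h=f-\bar f$. Then $h=0$ on $L$, so $\bar f$ is feasible. We begin with two lemmas comparing $f$ and $\bar f$.

**Lemma 1.** *If $e$ has at least $k$ labeled slots of class $K$, then $\mathrm{top}_k(f_e)\ge\mathrm{top}_k(\bar f_e)$. If it has at least $k$ labeled slots of class $1$, then $\mathrm{bot}_k(f_e)\le\mathrm{bot}_k(\bar f_e)$.*

*Proof.* Select the $k$ largest entries of $\bar f_e$, preferring labeled slots in ties. A selected unlabeled node has $\bar f_i>z_K-\delta\ge y_i-\delta$, so the projection did not raise its value. Thus $f_i\ge\bar f_i$ on all selected slots. The second claim is symmetric. ∎

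**Lemma 2.** *Let a relevant hyperedge have $\ell$ labeled home slots, $u$ unlabeled home slots and $b$ foreign slots. If $\ell-b\ge\theta u$ with $\theta\in[0,1]$, then*
$$rM(f_e)-rM(\bar f_e)\ge\theta\sum_{\rm home}|h_i|-\sum_{\rm foreign}|h_i|.$$

*Proof.* Let $c$ be the home class and $\mu$ a median of $f_e$. Let $\bar\mu$ be its projection onto $[z_c-\delta,z_c+\delta]$, and put $t=\mu-\bar\mu$. Both the projection and its residual are nondecreasing maps. Hence a home slot satisfies $|f_i-\mu|=|\bar f_i-\bar\mu|+|h_i-t|$. A foreign slot satisfies $|f_i-\mu|\ge|\bar f_i-\bar\mu|-|h_i|-|t|$. Summing gives
$$rM(f_e)\ge rM(\bar f_e)+(\ell-b)|t|+\sum_{\text{unlabeled home}}|h_i-t|-\sum_{\rm foreign}|h_i|.$$
Now use $\theta|t|+|h_i-t|\ge\theta|h_i|$. ∎

**Proof of Theorem 1.** We show that, with high probability, $sh(f)>sh(\bar f)$ whenever $h\neq0$.

**Step 1: good hyperedges.** Put $p_c=\varepsilon(1-\pi_c)$, the probability that a slot is foreign when the home class is $c$. Since $2p_c<\alpha$, we can fix $\theta_c$ with
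$$\frac{p_c}{1-p_c}<\theta_c<\min\Big\{1,\ \frac{\alpha(1-p_c)-p_c}{(1-\alpha)(1-p_c)}\Big\}.$$

An irrelevant hyperedge is *good* if it has at least $k_-$ labeled slots of class $1$ and at least $k_+$ of class $K$. A relevant hyperedge with home class $c$ is *good* if:

- it has labeled slots of classes $1$ and $K$;
- each class $c'\in\{1,K\}\setminus\{c\}$ occupies at most $\frac{\varepsilon+\tau}2\pi_{c'}r$ slots;
- $\ell-b\ge\theta_cu$.

Other hyperedges are *bad*. By Chernoff bounds, a relevant hyperedge is bad with probability $e^{-\Omega(r)}$. An irrelevant one is bad with probability at most $\sum_{c\in\{1,K\}}e^{-rD(\tau\pi_c\|\alpha\pi_c)}$. So for some $a>0$ and all $r\ge r_0$, the expected number of bad hyperedges is at most $me^{-2ar}$.

By Markov's and Chebyshev's inequalities, their number exceeds $me^{-ar}$ with probability at most $\min(e^{-ar},4/m)$. This tends to zero because $mr\to\infty$.

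**Step 2: one hyperedge.** Recall that $M\le R/2$ and $\delta\le\eta\Delta/8$. On a good irrelevant hyperedge,
$$Q(\bar f_e)\ge\Delta-2\delta\ge(1-\eta/2)(\Delta+2\delta).$$
So the first branch of (3) is active at $\bar f_e$, and Lemma 1 gives $\phi(f_e)\ge\phi(\bar f_e)$.

On a good relevant hyperedge, the second condition gives $Q(y_e)\le\Delta-\frac{\tau-\varepsilon}{2\tau}\gamma\le(1-2\eta)\Delta$. Therefore
$$Q(\bar f_e)\le(1-2\eta)\Delta+2\delta\le(1-\eta)(\Delta-2\delta)\le(1-\eta)R(\bar f_e).$$
So the second branch is active. Lemma 1 with $k=1$ gives $\phi(f_e)-\phi(\bar f_e)\ge\eta(M(f_e)-M(\bar f_e))$, and Lemma 2 applies.

On a bad hyperedge we use that $\phi$ is $1$-Lipschitz for the $\ell_1$ norm.

**Step 3: the whole hypergraph.** For an unlabeled node $i\in V_c$, let $H_i$ and $F_i$ count its home and foreign slots. Let $J_i$ count its slots in bad hyperedges. Step 2 gives
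$$sh(f)-sh(\bar f)\ge\sum_c\sum_{i\in V_c\setminus L}\Big[\frac\eta r(\theta_cH_i-F_i)-2J_i\Big]|h_i|.\tag{4}$$

Put $\bar d=mr/n\ge C\log n$. The variables $H_i$ and $F_i$ are binomial with means $(1-p_c)\bar d$ and $p_c\bar d$. Hence there is a constant $\kappa>0$ such that, for large $C$, with high probability $\theta_cH_i-F_i\ge\kappa\bar d$ for all $i$.

Given patterns with at most $me^{-ar}$ bad hyperedges, $J_i$ is binomial with mean $O(\bar de^{-ar})$. For $t=\eta\kappa\bar d/(2r)$ and large $r_0,C$,
$$\Pr(J_i\ge t)\le\big(O(r)e^{-ar}\big)^t\le e^{-a\eta\kappa\bar d/4}\le n^{-2}.$$
So with high probability every bracket in (4) is positive. This event does not depend on $f$, $Y$ or $\delta$. ∎

### 4.2 Two Criteria for the Binary Model

From now on we work in the binary model.

**Lemma 3.** *Suppose that each unlabeled slot has a score $\xi$ determined by the pattern of its hyperedge. Suppose that, for all $f$ in a set $\mathcal F$ of feasible vectors and all $e$,*
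$$\phi(f_e)-\phi(y_e)\ge\sum_{\text{unlabeled slots of }e}\xi\,|f_i-y_i|.$$
*If the expected total score of each class is $\Omega(m)$, then with high probability $sh(f)>sh(y)$ for all $f\in\mathcal F\setminus\{y\}$.*

*Proof.* Since $r$ is fixed, the scores are bounded, and both totals are $\Omega(m)$ with high probability. Given such patterns, the total score of one node is a sum of independent bounded variables with mean $\Omega(m/n)$ and variance $O(m/n)$. By Bernstein's inequality, it is positive except with probability $e^{-\Omega(m/n)}=o(1/n)$. Take a union bound over the nodes. ∎

For the converse, let $h^\circ=1-2y$ off $L$ and $h^\circ=0$ on $L$. This direction moves the unlabeled nodes of the two classes towards each other.

The *count* $s$ of a pattern is its number of slots with true label $1$. Let $u$ and $v$ be its numbers of unlabeled slots with true labels $0$ and $1$. Given $s$, they are independent, with laws $\mathrm{Bin}(r-s,1-\alpha)$ and $\mathrm{Bin}(s,1-\alpha)$. Write $\mathrm{bin}_q(s)=\Pr(S_q=s)$, and set
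$$w=\tfrac12(\mathrm{bin}_p+\mathrm{bin}_{1-p}),\qquad W=w+\rho\,\mathrm{bin}_{1/2}.$$
With $\phi'$ denoting the one-sided directional derivative, define
$$\Lambda(s)=\mathbb E[\phi'(y_e;h^\circ_e)\mid s],\qquad\Lambda=\sum_sW(s)\Lambda(s).$$

**Lemma 4.** *If $\Lambda<0$, then with high probability every solution of (2), and of (1) for every $\lambda>0$, has $\|\hat f-y\|_1=\Omega(n)$.*

*Proof.* For a small fixed $t>0$, the law of large numbers gives $sh(y+th^\circ)\le sh(y)-\Omega(m)$. The vector $y+th^\circ$ fits all observed labels, so $\hat f$ satisfies the same bound. With high probability every node occupies $O(m/n)$ slots. Taking subgradients of $\phi$ at the binary vectors then gives $sh(\hat f)\ge sh(y)-O(m/n)\|\hat f-y\|_1$. Compare the two bounds. ∎

For example, the dense measure has derivative $-2(us+v(r-s))/r$, so it never recovers.

### 4.3 All Convex Measures

We need to bound $\Lambda$ for an arbitrary measure. By the symmetry of the two classes, replacing $\phi(x)$ by $\frac12(\phi(x)+\phi(\mathbf1-x))$ does not change $\Lambda$. We make this replacement whenever we bound $\Lambda$.

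Let $g(s)$ be the value of $\phi$ on binary vectors with $s$ ones. Then $g$ is nonconstant, $g(s)=g(r-s)$ and $\Lambda(s)=\Lambda(r-s)$. We assume nothing else about $g$.

A pattern *reaches* the counts $t\in[s-v,s+u]$. A *plan* assigns rates $\lambda_t\ge0$ to these counts so that, for some $z\ge0$,
$$\sum_t\lambda_t(t-s)_+=u-z,\qquad\sum_t\lambda_t(s-t)_+=v-z.$$
Its *cost* is $\sum_t\lambda_t(g(t)-g(s))$. The *unit plan* has $\lambda_{s+1}=u$ and $\lambda_{s-1}=v$. The next lemma is an infinitesimal form of the standard bound by local distributions, as used in the Basic LP relaxation [17].

**Lemma 5.** *The derivative $\phi'(y_e;h^\circ_e)$ is at most the cost of any plan.*

*Proof.* Let $e_0$ and $e_1$ be the uniform probability vectors on the unlabeled slots with labels $0$ and $1$, or zero if there are none. For integers $0\le i\le u$ and $0\le j\le v$, the vector $y_e+ie_0-je_1$ is an average of binary vectors with $s+i-j$ ones. By convexity,
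$$\phi'(y_e;ie_0-je_1)\le g(s+i-j)-g(s).$$
Apply sublinearity of $\phi'(y_e;\cdot)$ to
$$h^\circ_e=\sum_{t>s}\lambda_t(t-s)e_0-\sum_{t<s}\lambda_t(s-t)e_1+z(e_0-e_1).$$
If $z>0$ then $u,v\ge1$, and the last term contributes at most zero. ∎

**Lemma 6.** *Let $s_0=\lfloor r/2\rfloor$. For some $c_0>0$ depending only on $\alpha$,*
$$\sum_s\mathrm{bin}_{1/2}(s)\Lambda(s)\le-c_0r^{-3}\sum_s\mathrm{bin}_{1/2}(s)\,|g(s)-g(s_0)|.$$
*In particular, $\Lambda$ is nonincreasing in $\rho$.*

*Proof.* Denote the left side by $-X$. The unit plans have average cost zero, because $(r-s)\mathrm{bin}_{1/2}(s)=(s+1)\mathrm{bin}_{1/2}(s+1)$.

Fix $1\le i\le s_0$ and put $g''(i)=g(i+1)-2g(i)+g(i-1)$. We modify the unit plans as follows.

- If $g''(i)\ge0$, lower both rates by one in patterns with count $i$ and $u,v\ge1$.
- If $g''(i)<0$, take patterns with count $i+1$ and $v\ge2$, lower $\lambda_i$ by two, and set $\lambda_{i-1}=1$.

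Each modified plan saves $|g''(i)|$. Since $\mathrm{bin}_{1/2}(i+1)\ge\frac12\mathrm{bin}_{1/2}(i)$, we get
$$X\ge\tfrac12(1-\alpha)^2\,\mathrm{bin}_{1/2}(i)\,|g''(i)|.$$

Symmetry gives $|g(s_0)-g(s_0-1)|\le|g''(s_0)|$. Hence $|g(s)-g(s_0)|\le r^2\max_{s<i\le s_0}|g''(i)|$ for $s<s_0$. As $\mathrm{bin}_{1/2}$ increases up to $s_0$, each term $\mathrm{bin}_{1/2}(s)|g(s)-g(s_0)|$ is at most $2r^2X/(1-\alpha)^2$. Sum over $s$. ∎

From here on $r$ is large. The symbol $\nu$ denotes a nonnegative quantity that is $O(r^{-j})$ for every $j$, uniformly in $\phi$ and in the counts. Its value may change between occurrences.

For a reference value $\bar g$, to be chosen later, put
$$G=g-\bar g,\qquad P=\sum_sW(s)|G(s)|>0,\qquad\Gamma(s)=\max_{|t-s|\le1}|G(t)|.$$
The unit plan costs at most $2r\Gamma(s)$. Adjacent values of $W$ differ by a factor of at most $r/p$, so
$$\sum_sW(s)\Gamma(s)\le(3r/p)P.\tag{5}$$
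Let $N(t)=\sum_sW(s)\Pr(s-v\le t\le s+u\mid s)$ be the total weight of the patterns that reach $t$.

Call a pattern *typical* if $u$ and $v$ are within $r^{3/5}$ of their conditional means. Given $s$, this fails with probability $\nu$. A typical pattern reaches every $t$ with
$$\alpha s+r^{3/5}\le t\le r-\alpha(r-s)-r^{3/5}.\tag{6}$$
If $s<r/2-r^{2/3}$, a typical pattern has $u-v\ge1$. It can then *jump* to any $t>s$ that it reaches, by using the plan with the single rate $\lambda_t=(u-v)/(t-s)\in[1/r,r]$.

**Lemma 7.** *Assume $\Lambda\ge0$. Let $0<\omega\le W(s)$, and suppose that:*

*(a) $G(s)\ge0$ or $\omega\le\nu N(s)$;*

*(b) every typical pattern with count $s$ has a plan of total rate in $[1/r,r]$, supported on counts $t$ with $G(t)=0$ or $\omega\le\nu W(t)$.*

*Then*
$$\omega\Lambda(s)\le-\omega|G(s)|/r+\nu P.\tag{7}$$

*Proof.* We first bound the negative part of $G$. Fix $t$. In each pattern that reaches $t$, use rate one at $t$ and complete the plan with steps of length one. Use the unit plan elsewhere. Lemma 5 and (5) give
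$$0\le\Lambda\le N(t)G(t)+(2r+1)(3r/p)P.$$
Thus $N(t)G(t)_-=O(r^2)P$, and (a) implies $\omega G(s)_-\le\nu P$.

A plan as in (b) costs at most
$$r\max_t|G(t)|-|G(s)|/r+2rG(s)_-,$$
where the maximum is over its support. After multiplication by $\omega$, the first and last terms are at most $\nu P$. For atypical patterns use the unit plan. By (5), this adds at most $\nu P$. ∎

**Lemma 8.** *Assume $\Lambda\ge0$. Then (7) holds for all $s<pr-r^{2/3}$ and $0<\omega\le W(s)$.*

*Proof.* Put $j=\lfloor\sqrt r\rfloor$ and $t=s+j$. For $i\le pr$ we have $W(i+1)/W(i)\ge pr/(i+1)$. Hence
$$W(t)/W(s)\ge(pr/t)^j\ge e^{\Omega(r^{1/6})},$$
and the jump to $t$ satisfies (b).

For (a), use $N(s)\ge W(t)\Pr(v\ge j\mid t)$. If $s\ge r^{2/3}$, this probability is at least $1/2$. Otherwise it is at least $(1-\alpha)^j$, while $(pr/t)^j\ge(pr^{1/3}/2)^j$. In both cases $W(s)\le\nu N(s)$. ∎

**Proof of Theorem 2.** Steps 1–3 prove the upper bounds. Fix $\kappa>0$ and write $D=D(p\|\alpha/2)$. By Lemmas 4 and 6, it suffices to prove $\Lambda<0$ at $\rho=e^{r(D+\kappa)}$, $\rho=1-\varepsilon+\kappa$ and $\rho=0$ in the three cases, respectively.

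Suppose instead that $\Lambda\ge0$. Define
$$A=\{s:|s-pr|\le r^{2/3}\},\qquad B=\{s:|s-r/2|\le r^{2/3}\}.$$
Lemma 8 handles counts below $A$, and symmetry handles counts above $B$.

**Step 1: upper bound in case 1.** Take $\bar g=g(\lfloor r/2\rfloor)$. We prove (7) for every $s$ with $\omega=w(s)\le1$. First let $pr-r^{2/3}\le s<r/2-r^{2/3}$.

*Step 1.1: condition (a).* Let $\ell_0,\ell_1$ be the numbers of labeled slots of the two classes in an irrelevant hyperedge. Each has law $\mathrm{Bin}(r,\alpha/2)$, and the pattern reaches $s$ exactly when $\ell_1\le s\le r-\ell_0$.

If $s\le\alpha r/2$, this event contains $\{\ell_1=s\}$, which has probability at least $e^{-rD-o(r)}$. If $s>\alpha r/2$, its probability is at least $\Pr(\ell_1\le s)-\Pr(\ell_0>r/2)\ge1/3$. Hence $N(s)\ge e^{\kappa r-o(r)}$.

*Step 1.2: condition (b).* Put $q=1-\frac{1-p}{2-\alpha}<\frac12$. Since $\alpha(2-\alpha)\le1$, we have $q\le1-\alpha(1-p)$. By (6), typical patterns can jump to a count $t>s$ with $q-o(1)\le t/r\le\frac12$.

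The map $x\mapsto1-\frac{1-x}{2-\alpha}$ describes a binary channel that sends $p$ to $q$ and $\alpha/2$ to $1/2$. The data processing inequality gives $D(q\|1/2)\le D$. Hence $W(t)\ge\rho\,\mathrm{bin}_{1/2}(t)\ge e^{\kappa r-o(r)}$.

*Step 1.3: conclusion.* For $s\in B$ we have $w(s)\le\nu W(s)$, so (7) follows directly from the unit plan and (5). Now sum (7) over all $s$ and add $\rho$ times the inequality of Lemma 6. This gives
$$\Lambda\le-\Omega(r^{-3})P+\nu P<0,$$
a contradiction.

**Step 2: upper bound in case 2.** Now $p>\alpha/2$, which implies $\alpha(1-p)<1/2$. Let $s_A$ and $s_B$ minimize $g$ on $A$ and on $B$, and take $\bar g=g(s_A)$.

By (6), typical patterns with count in $A$, or between $A$ and $B$, reach all larger counts up to the end of $B$. In particular, $N(s)\ge1/3$ between $A$ and $B$ and on $B$. Between $A$ and $B$ we have $W(s)=\nu$, while $W(\lfloor r/2\rfloor)\ge\rho/(r+1)$. The jump to $\lfloor r/2\rfloor$ therefore gives (7) there, with $\omega=W(s)$.

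Let typical patterns in $A$ jump to $s_B$. The rate is $2(1-\alpha)+o(1)$.

Typical patterns in $B$ reach both $s_A$ and $r-s_A$. For a constant $\zeta\in[0,1)$, give them the plan
$$z=\zeta\min(u,v),\qquad\lambda_{r-s_A}=\frac{u-z}{r-s_A-s},\qquad\lambda_{s_A}=\frac{v-z}{s-s_A}.\tag{8}$$
Its total rate is $2(1-\alpha)(1-\zeta)/(1-\varepsilon)+o(1)$.

Put $A'=A\cup(r-A)$. The $W$-weights of $A'$ and $B$ are $1+o(1)$ and $\rho+o(1)$. We have $G\ge0$ on $A'$ and $G\ge G(s_B)$ on $B$. Using unit plans for atypical patterns, we obtain, for a constant $c_1>0$,
$$\begin{aligned}\sum_{s\in A'\cup B}W(s)\Lambda(s)\le{}&\Big[2(1-\alpha)\Big(1-\frac{(1-\zeta)\rho}{1-\varepsilon}\Big)+o(1)\Big]G(s_B)\\&-c_1\sum_{A'}WG-c_1\sum_BW\,(G-G(s_B))+\nu P.\end{aligned}$$

If $G(s_B)\ge0$, choose $\zeta=0$. Otherwise choose $1-\zeta=(1-\varepsilon)/(2\rho)$. Since $\rho>1-\varepsilon$, the first term is $-\Omega(|G(s_B)|)$ in either case. The right side is then at most $-\Omega(1)\sum_{A'\cup B}W|G|+\nu P$. Adding (7) for the other counts gives $\Lambda\le-P/r+\nu P<0$, a contradiction.

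**Step 3: case 3.** Here $p>\alpha(1-p)>\alpha/2$ and $\rho=0$. Keep $\bar g=g(s_A)$, and take $\omega=W(s)$.

Condition (a) holds on $A$ because $G\ge0$ there. It holds between $A$ and $B$ and on $B$ because $W(s)=\nu$ and $N(s)\ge1/3$, as in Step 2.

Since $1-\alpha(1-p)>1-p$, typical patterns in $A$ or between $A$ and $B$ can now jump to $r-s_A$. In $B$, use (8) with $\zeta=0$. All targets have $G=0$, so (b) holds. Summing (7) again gives $\Lambda\le-P/r+\nu P<0$.

**Step 4: lower bound in case 1.** Apply Theorem 1 with $\pi_1=\pi_2=\frac12$ and $\delta=0$, and let $\tau\downarrow\varepsilon$.

**Step 5: lower bound in case 2.** Here $p<\alpha(1-p)<\frac12$. Fix $\theta\in(p,\alpha(1-p))$ and $\kappa\in(0,1)$. Put $k=\lceil\theta r\rceil$ and $C=\theta/(\theta-p)$. Define the convex functions
$$\phi_0(x)=C(\max x-\mathrm{bot}_k(x))+\mathrm{mean}(x)-\min x,\qquad\phi_1(x)=\phi_0(-x),$$
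$$\phi_2=(C-\kappa\theta)R+(1+\kappa)M,\qquad\phi=R+\max(\phi_0,\phi_1,\phi_2).$$
On binary vectors, the three branches have the following values, up to $o(1)$.

| Fraction of ones | $\phi_0$ | $\phi_1$ | $\phi_2$ |
|---|---|---|---|
| $p$ | $C+p$ | $C-p$ | $C+p-\kappa(\theta-p)$ |
| $1/2$ | $C+\frac12$ | $C+\frac12$ | $C+\frac12+\kappa(\frac12-\theta)$ |

Let $f$ be feasible and $h=f-y$. Consider a relevant hyperedge with home label $0$. Except with probability $e^{-\Omega(r)}$, the branch $\phi_0$ is active at $y_e$, and there are at least $k$ labeled zeros and a labeled one. Then $\max f_e\ge1$ and $\min f_e\le\mathrm{bot}_k(f_e)\le0$, so
$$\phi(f_e)-\phi(y_e)\ge\mathrm{mean}(h_e)-2\min f_e\ge\frac1r\sum_{\rm home}|h_i|-\frac1r\sum_{\rm foreign}|h_i|.$$
The last step uses $|h_i|\le h_i-2\min f_e$ on home slots. Home label $1$ is symmetric.

Except with probability $e^{-\Omega(r)}$, an irrelevant hyperedge has $\phi_2$ active and contains labeled slots of both classes. Then $R(f_e)\ge R(y_e)$, and so $\phi(f_e)-\phi(y_e)\ge-\frac{1+\kappa}r\|h_e\|_1$.

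On the exceptional hyperedges, use that $\phi$ is $O(1)$-Lipschitz for $\ell_1$. For fixed $\rho$, the expected total score of each class is therefore
$$m\Big[\frac{1-\alpha}2\big(1-\varepsilon-(1+\kappa)\rho\big)-O(r)e^{-\Omega(r)}\Big]+O(1).$$
By Lemma 3, $\phi$ recovers at any fixed $\rho<(1-\varepsilon)/(1+\kappa)$ once $r$ is large. Let $\kappa\downarrow0$. ∎

### 4.4 Cut Measures

**Proof of Theorem 3.** We have $\psi_k(q)-\psi_{k-1}(q)=\Pr(k\le S_q\le r-k)$, where $\psi_0=0$. Differentiation shows that this probability is strictly increasing for $0<q<\frac12$. So $b_k$ is positive and increasing in $k$.

**Step 1: failure.** Let $\phi=\hat g^{\,d}$, where $g=\sum_kc_kg_k$ with $c_k\ge0$. The level-set formula gives
$$\phi'(y_e;h^\circ_e)=d\,g(s)^{d-1}\,[g(s+u)+g(s-v)-2g(s)],$$
with $0^0=1$. Let $\Lambda_k(s)$ be the conditional expectation of the bracket when $g=g_k$. Then $\sum_sW(s)\Lambda_k(s)=2(a_k-\rho b_k)$.

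The function $\Lambda_k$ is symmetric, and $\Lambda_k(0)>0$. For $s<k$ we have $\Lambda_k(s+1)-\Lambda_k(s)\le2\alpha-2<0$, because $g_k$ is $1$-Lipschitz. For $k\le s\le r/2$ we have $\Lambda_k(s)\le0$, because $g_k\le k$. So on $[0,r/2]$, the function $\Lambda_k$ is positive before some $s_k\ge1$ and nonpositive from there on. Since $g$ is nondecreasing on this interval,
$$\Lambda\le2d\sum_kc_k\,g(s_k)^{d-1}(a_k-\rho b_k).$$
By Lemma 4, recovery fails whenever $a_k<\rho b_k$ for all $k$ with $c_k>0$.

**Step 2: recovery by $T_k$.** Let $g=g_k$. For $0\le i\le u$ and $0\le j\le v$, concavity gives
$$g(s+i-j)-g(s)\ge\frac iu[g(s+u)-g(s)]+\frac jv[g(s-v)-g(s)],$$
where terms with zero denominator are omitted.

Integrate this over the level sets of a feasible $f\in[0,1]^V$. We obtain the hypothesis of Lemma 3, with scores $(g(s+u)-g(s))/u$ and $(g(s-v)-g(s))/v$ for the two classes. Each class has expected total score $m(a_k-\rho b_k)+O(1)$.

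With high probability every node shares a hyperedge with a labeled node. Then clipping a feasible $f\notin[0,1]^V$ to the cube strictly lowers $sh$, by the level-set formula. So $T_k$ recovers when $a_k>\rho b_k$.

Together with Step 1, this proves the formulas for $\mathrm{tol}(T_k)$ and $\rho_r^{\rm cut}$, and also $\mathrm{tol}(M^2)\le\mathrm{tol}(M)$. Neither step uses $\varepsilon>0$.

**Step 3: asymptotics.** Put $x=k/r$. Choose $p'\in(\alpha p,p)$ with $D(p'\|p)>D(p'\|\alpha p)$. The ratio $\mathrm{bin}_p(j)/\mathrm{bin}_{\alpha p}(j)$ is exponentially small for all $j\le p'r$. So for $x\le p'$ and large $r$,
$$2a_k\le4\,\mathbb E(k-S_p)_+-\mathbb E(k-S_{\alpha p})_+<0.$$
In particular, $\mathrm{tol}(R)=0$.

For larger $x$, use the uniform estimate $\psi_k(q)=r\min(q,1-q,x)+O(\sqrt r)$. If $p'\le x\le p$, then $2a_k/r\le\alpha p-x+o(1)<0$. If $x\ge p$, then
$$2a_k/r=\min(x,\chi)-\sigma+o(1),\qquad b_k/r=(x-\alpha/2)_++o(1).\tag{9}$$
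When $x$ tends to a limit below $\alpha/2$, binomial tail estimates give $b_k=e^{-rD(x\|\alpha/2)+o(r)}$. Finally,
$$\chi-\sigma=\min\{\alpha-\varepsilon,\ (1-\alpha)(1-\varepsilon)\}.$$

If $\varepsilon>\alpha$, every $a_k$ is negative for large $r$. Step 1 then proves case 3.

If $\varepsilon<\alpha$, then for any fixed $\kappa>0$ and large $r$, we have $a_k<0$ for $x\le\sigma-\kappa$ and $a_k=\Theta(r)$ for $x\ge\sigma+\kappa$. In case 1, $\sigma<\alpha/2$, and monotonicity of $b_k$ gives the exponent $D(\sigma\|\alpha/2)$. When $\sigma=\alpha/2$, the same argument gives the upper bound $e^{o(r)}$.

In case 2, $\sigma>\alpha/2$. By (9), the limiting ratio for $x\ge\sigma$ is $(\min(x,\chi)-\sigma)/(2x-\alpha)$, which is largest at $x=\chi$.

Taking $k=\lfloor r/2\rfloor$ in (9) gives the limit of $\mathrm{tol}(M)$. ∎

## 5 Numerical Example

Table 2 evaluates Theorems 2 and 3 when half of the nodes are labeled. The entries come from the formulas; we report no experiments.

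**Table 2.** Tolerance for $\alpha=1/2$ and large $r$. Exponents are rounded and factors $e^{o(r)}$ are omitted.

| $\varepsilon$ | dense, hyperedge selection | joint selection | best cut measure | best convex measure |
|---|---|---|---|---|
| 0.2 | fail | 0.6 | $e^{0.030r}$ | $e^{0.072r}$ |
| 0.4 | fail | 0.2 | $1/3$ | $e^{0.007r}$ |
| 0.6 | fail | fails | fails | 0.4 |
| 0.7 | fail | fails | fails | fails |

## 6 Conclusion

We determined how many irrelevant hyperedges convex learning can tolerate on two equal classes. The tolerance is exponential in the hyperedge size when noisy nodes are rarer than labeled nodes, and is below one when they are more frequent. Attaining the best exponent requires leaving the class of cut measures, and one maximum of two known penalties is enough. The same measure gives a regression guarantee whose error does not grow with the number of irrelevant hyperedges.

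The upper bounds concern the minimizers of (1) and (2). They do not apply to procedures that round the solution or use the labels to screen hyperedges first. We have not determined the optimal tolerance at the boundary values of $\varepsilon$ in Theorem 2, or the optimal exponent for unequal classes or for more than two classes.
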